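# Approximating discriminating patterns by near-bicliques within $m^{1/4+\varepsilon}$, and its application to sparse red-blue set cover

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Finding the genotype pattern that best separates cases from controls is NP-hard. Minimizing the number of misclassified individuals is a form of red-blue set cover. With $m$ features, the best published approximation ratio is $\tilde O(m^{1/3})$, while the Dense versus Random conjecture excludes only exponents below $1/4$.

**Results:** For every fixed $0<\varepsilon\le1$ we give a randomized polynomial-time algorithm with ratio $m^{1/4+\varepsilon}$, up to polylogarithmic factors. On an arbitrary instance it returns a near-biclique: of the cases that lack a selected feature, a fraction smaller than $m^{-\varepsilon^2/25}$ is retained. It returns an exact biclique when each feature is absent from at most $m^{\varepsilon^2/25}$ cases, or from that many intervals in a given ordering of the cases. Under the conjecture, the exponent $1/4$ is optimal for these problems. In particular, it is the approximation exponent of red-blue set cover with $m^{o(1)}$ red elements per set.

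## 1 INTRODUCTION

Association studies seek combinations of genetic features that are shared by affected individuals and rare among the others. Yosef *et al*. (2007) formulated this task as the discriminating pattern (DP) problem, which asks for a biclique of individuals and features with many positives and few negatives. They proved it NP-hard and proposed a greedy tree search, without a guarantee on the quality of its output.

The error-minimization form of DP is positive-negative partial set cover, which is interreducible with red-blue set cover (Miettinen, 2008). Carr *et al*. (2000) introduced the latter problem and singled out the case of few red elements per set. Peleg (2007) obtained the ratio $\tilde O(m^{1/2})$, and Chlamtáč *et al*. (2023) improved it to $\tilde O(m^{1/3})$. Awasthi *et al*. (2010) had obtained the exponent $1/3+\varepsilon$ for classifiers that need not be patterns. Parameterized approximations are studied by Kar *et al*. (2026). We know of no published exponent below $1/3$ that holds for every constant number of red elements per set.

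The exponent $1/4$ is known for densest $k$-subgraph (Bhaskara *et al*., 2010) and minimum $k$-union (Chlamtáč *et al*., 2017). In minimum $k$-union, every selected set counts toward the goal. In DP, a large and cheap collection of features may be useless, because all of them exclude the same negatives.

In this work we reach the exponent $1/4$ by treating the positives separately. From them alone we build a tree of constant depth and polynomial size. We show that every pattern is represented, up to the tolerance above, by a subtree that overestimates its cost by a factor of about $m^{1/4+\varepsilon}$ at most. The negatives then define a group Steiner problem on this tree.

The analysis borrows three ideas. Comparing the size of a solution with a power of the size of its surrounding set comes from the log-density method of Bhaskara *et al*. Maximizing such a ratio to obtain a well-spread piece is familiar from work on sunflowers (Alweiss *et al*., 2021). Nesting pieces by increasing exponent is analogous to the filtration of Harder and Narasimhan (1975). Our main step shows that one such nesting serves all positives together, provided that each may be paid for at its own level.

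We do not obtain the exponent $1/4$ for exact bicliques on unrestricted instances. The degree of the polynomial running time also grows very rapidly with $1/\varepsilon$.

Section 2 defines the problem and states the results. Section 3 describes the algorithm and Section 4 analyzes it. The appendices give matching lower bounds.

## 2 PROBLEM DEFINITION

Let $G=(P,F,E)$ be a bipartite graph of $N$ individuals and at most $m$ features, where $m\ge2$. The population is partitioned into positives $P^+$ and negatives $P^-$. Each individual $p$ has a positive rational cost $w(p)$, and $w$ is extended additively to sets. Logarithms are to base 2, and $J=\lceil\log(mN)\rceil$.

A *pattern* is a set $S\subseteq F$. An individual *satisfies* $S$ if it is adjacent to every feature in $S$. Let $\Gamma(f)$ be the set of positives that lack the feature $f$, and put $\Gamma(S)=\bigcup_{f\in S}\Gamma(f)$. Let $P^-(S)$ be the set of negatives that satisfy $S$.

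**DEFINITION 1.** *(DP, error form). Find a pattern $S$ that minimizes*
$$\mathrm{err}(S)=w(\Gamma(S))+w(P^-(S)).$$

Denote the minimum by OPT. With unit costs, $\mathrm{err}(S)$ is $|P^+|$ minus the biclique weight of Yosef *et al*., so the two objectives have the same optimal patterns. In set cover terms, the features are the sets, the positives are red and the negatives are blue.

For $D\subseteq P^+$ put $q_f(D)=|\Gamma(f)\cap D|/|\Gamma(f)|$, with $q_f=0$ if $\Gamma(f)$ is empty.

**DEFINITION 2.** *For $r\ge1$, an $r$-solution is a pattern $S$ together with a set $D\subseteq P^+$ of discarded positives, such that $q_f(P^+\setminus D)<1/r$ for every $f\in S$. Its cost is $w(D)+w(P^-(S))$.*

The retained positives and the features of $S$ thus form a near-biclique. If $|\Gamma(f)|\le r$ for all $f\in S$, the condition forces $\Gamma(S)\subseteq D$. The biclique is then exact, and $\mathrm{err}(S)$ is at most the cost of the solution.

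**THEOREM 1.** *Fix an integer $L\ge2$. There is a randomized polynomial-time algorithm that, given any instance and any $r\ge1$, returns with probability at least $2/3$ an $r$-solution of cost at most*
$$O_L\!\left(m^{\gamma+2/L}\,r^{L+1}J^{2L+3}\right)\mathrm{err}(S^*)$$
*for every pattern $S^*$. Here one may always take $\gamma=1/4$. If $|S^*|\le m^\beta$ with $0\le\beta\le1/2$, one may take $\gamma=\beta(1-\beta)$.*

**COROLLARY 2.** *Fix $0<\varepsilon\le1$ and let $\eta=\varepsilon^2/25$. For some $A=O_\varepsilon(m^{1/4+\varepsilon}J^{O(1/\varepsilon)})$, the following can be found in randomized polynomial time.*

*(a) On every instance, an $m^\eta$-solution of cost at most $A\cdot\mathrm{OPT}$.*

*(b) A pattern of error at most $A\cdot\mathrm{OPT}$, if some optimal pattern uses only features with $|\Gamma(f)|\le m^\eta$.*

*(c) A pattern of error at most $A\cdot\mathrm{OPT}$, if an ordering of $P^+$ is given in which every $\Gamma(f)$ is a union of at most $m^\eta$ intervals.*

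*(d) An $A$-approximate weighted red-blue set cover, if every set contains at most $m^\eta$ red elements.*

None of these statements restricts the negatives, the length of the pattern or the number of features that an individual lacks. Part (c) allows features that are absent from many positives, for example from a few clades of a genealogy.

## 3 ALGORITHMIC APPROACH

### 3.1 Candidate feature sets

For a nonempty $B\subseteq F$, define a measure on $P^+$ by
$$\nu_B=\frac1{|B|}\sum_{f\in B}q_f .$$
Its total mass is at most 1. For nonempty $B,B'\subseteq F$ and integers $0\le i\le J$ and $|j|\le J$, let
$$D(B,B',j)=\{p\in P^+:\nu_B(p)\le2^j\nu_{B'}(p)\},$$
$$W(B,B',i,j)=\{f\in B:q_f(D(B,B',j))\ge2^{-i}\}.$$
Since $\nu_B(D(B,B',j))\le2^j$, Markov's inequality gives
$$|W(B,B',i,j)|\le2^{i+j}|B|.\tag{1}$$

Let $\mathcal B_0$ consist of $F$ and all singletons. Obtain $\mathcal B_{t+1}$ from $\mathcal B_t$ by adding every nonempty $W(B,B',i,j)$ with $B,B'\in\mathcal B_t$. The algorithm uses $\mathcal B=\mathcal B_H$, where $H=(L^2+1)^L$. As $|\mathcal B_{t+1}|=O(J^2|\mathcal B_t|^2)$, this family has size $(mJ)^{O_L(1)}$.

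### 3.2 The bundle tree

A *bundle* is a set
$$Q(B,\theta)=\{p\in P^+:w(p)\le\theta\,\nu_B(p)\},\qquad B\in\mathcal B,\ \theta\ge0.$$
Each $B$ yields at most $N+1$ distinct bundles, and
$$w(Q(B,\theta))\le\theta.\tag{2}$$

The nodes of the *bundle tree* $\mathcal T$ are all sequences of at most $L$ bundles. The root is the empty sequence, and a child extends its parent by one bundle. The node $(Q_1,\dots,Q_\ell)$ costs $w(Q_\ell)$, and the root costs nothing. This node *serves* a feature $f$ if
$$q_f\big(P^+\setminus(Q_1\cup\dots\cup Q_\ell)\big)<1/r .$$

All subtrees considered below contain the root. A subtree serves the features served by its nodes, and its cost is the sum of their costs. The tree has $(mN)^{O_L(1)}$ nodes and can be built in polynomial time.

### 3.3 Pattern identification

For each negative $p$, attach to the root a new leaf of cost $w(p)$. The *group* of $p$ consists of this leaf and all nodes that serve a feature which $p$ lacks.

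We use the following theorem of Garg *et al*. (2000). Given a rooted tree with $n$ nodes, nonnegative edge costs and $g$ groups of nodes, a randomized polynomial-time algorithm finds, with probability at least $2/3$, a subtree that meets every group and costs $O(\log n\log(g+1))$ times the optimum. We place the cost of each node on the edge to its parent. Figure 1 summarizes the procedure.

```
FindPattern(G, w, r, L)
    build the candidate sets and their bundles
    build the bundle tree of depth L
    add a leaf and a group for each negative
    T <- approximate group Steiner subtree
    S <- all features served by T
    D <- union of all bundles appearing in T
    return (S, D)
```

**Fig. 1.** The approximation algorithm.

## 4 THEORETICAL RESULTS

The guarantee rests on the following property of the tree, which does not involve the negatives.

**THEOREM 3.** *Let $S\subseteq F$, and let either $\beta=1/2$, or $0\le\beta<1/2$ and $|S|\le m^\beta$. Put $\gamma=\beta(1-\beta)$. Some subtree of $\mathcal T$ serves every feature of $S$ and has cost*
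$$O_L\!\left(m^{\gamma+2/L}r^{L+1}J^{2L+1}\right)w(\Gamma(S)).$$

Fix a nonempty $S$ as in the theorem, and write $K=|S|$ and $C=w(\Gamma(S))$. We first decompose $S$ into nested pieces and then assign a bundle to each piece. The decomposition is used only in the analysis.

### 4.1 Decomposing a pattern

Put $\Delta=m^{1/L^2}$. For $0\le\ell\le L$, put $\kappa_\ell=\ell/L$ and $s_\ell=(L^2+1)^{L-\ell}$.

We build a hierarchy with levels $0,\dots,L$. A *piece* $v$ is a triple $(X_v,B_v,t_v)$ with $\emptyset\ne X_v\subseteq B_v\in\mathcal B_{t_v}$. The only piece at level 0 is $(S,F,0)$.

Let $v$ be at level $\ell-1$, where $1\le\ell<L$. Start with $Z=X_v$, and repeat the following while $|Z|\ge|X_v|/2$.

1. Choose an integer $u\ge0$ and a set $B\in\mathcal B_{t_v+us_\ell}$ with $B\subseteq B_v$ that maximize the score
$$\Delta^{-u}\,\frac{|Z\cap B|}{|B|^{\kappa_\ell}}.$$
2. Create the child $(Z\cap B,\,B,\,t_v+us_\ell)$, and remove $B$ from $Z$.

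A singleton of $Z$ scores 1 with $u=0$, whereas any choice with $u>L^2$ scores less than 1. Hence the maximum exists, it has $u\le L^2$, and the child is nonempty.

Finally, a piece $v$ at level $L-1$ receives one child $(\{f\},\{f\},t_v)$ for each $f\in X_v$.

Every $t_v$ is at most $L^2\sum_{\ell=1}^{L-1}s_\ell<H$, so every $B_v$ belongs to $\mathcal B$. The sets $X_v$ at any one level are disjoint. At least $2^{1-L}K$ features reach level $L$.

**LEMMA 4.** *Let $v$ be a piece at level $\ell<L$ and let $v'$ be a child of $v$. Then*
$$\frac{|X_v|}{|X_{v'}|}\le2\left(\frac{|B_v|}{|B_{v'}|}\right)^{\kappa_{\ell+1}},\tag{3}$$
*and for every $|j|\le J$,*
$$\nu_{X_v}\big(D(B_v,B_{v'},j)\big)\le2(J+1)\Delta\,2^{j\kappa_\ell}.\tag{4}$$

*Proof.* For $\ell=L-1$, inequality (3) follows from $X_v\subseteq B_v$. Otherwise, when $v'$ was selected, the choice $u=0$, $B=B_v$ was available and scored at least $|X_v|/(2|B_v|^{\kappa_{\ell+1}})$. Comparing the two scores gives (3).

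Inequality (4) is trivial for $\ell=0$, so let $\ell\ge1$. Write $D=D(B_v,B_{v'},j)$ and $W_i=W(B_v,B_{v'},i,j)$. Since
$$t_{v'}+1\le t_v+L^2s_{\ell+1}+1\le t_v+s_\ell,$$
each nonempty $W_i$ lies in $\mathcal B_{t_v+s_\ell}$.

Suppose that $v$ was selected with parameter $u$ from the remaining set $Z$. Then $W_i\subseteq B_v$ was available with parameter $u+1$, and $Z\cap W_i=X_v\cap W_i$. By maximality and (1),
$$|X_v\cap W_i|\le\Delta\left(\frac{|W_i|}{|B_v|}\right)^{\kappa_\ell}|X_v|\le\Delta\,2^{(i+j)\kappa_\ell}|X_v|.$$

If $q_f(D)>0$, then $q_f(D)\ge2^{-J}$. The least $i\ge0$ with $q_f(D)\ge2^{-i}$ also satisfies $q_f(D)\le2^{1-i}$. Therefore
$$\sum_{f\in X_v}q_f(D)\le\sum_{i=0}^J2^{1-i}|X_v\cap W_i|\le2(J+1)\Delta\,2^{j\kappa_\ell}|X_v|. \qquad\blacksquare$$

### 4.2 The sizes of the pieces

The next lemma is the source of the exponent $1/4$.

**LEMMA 5.** *Along every path $v_0,\dots,v_L$ from level 0 to level $L$,*
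$$\prod_{\ell=1}^L\left(\frac{K}{|X_{v_\ell}|}\right)^{1/L}\le2^L m^{\gamma+1/L}.$$

*Proof.* Put $x_\ell=\log(|X_{v_{\ell-1}}|/|X_{v_\ell}|)$ and $h_\ell=\log(|B_{v_{\ell-1}}|/|B_{v_\ell}|)$. These numbers are nonnegative, with $\sum x_\ell=\log K$ and $\sum h_\ell\le\log m$. By (3), $x_\ell\le1+\kappa_\ell h_\ell$.

We claim that
$$(2\beta-\kappa_\ell)x_\ell\le1+\beta^2h_\ell.$$
This is clear if $\kappa_\ell\ge2\beta$. Otherwise it follows from $2\beta-\kappa_\ell\le1$ and $\kappa_\ell(2\beta-\kappa_\ell)\le\beta^2$.

The logarithm of the product is therefore
$$\sum_{\ell=1}^L\Big(1-\kappa_\ell+\frac1L\Big)x_\ell\le\Big(1-2\beta+\frac1L\Big)\log K+L+\beta^2\log m.$$
Under either hypothesis on $\beta$, we have $(1-2\beta)\log K\le(1-2\beta)\beta\log m$. Together with $K\le m$, this proves the lemma. $\blacksquare$

### 4.3 Assigning bundles

Set
$$M=4(J+1)(2J+1)\Delta r,\qquad \Lambda=2^{L(L+2)}M^L\,r\,m^{\gamma+1/L}.$$
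Give each piece $v$ at levels $1,\dots,L$ the bundle
$$Q_v=Q\big(B_v,\ \Lambda C|X_v|/K\big).$$
Map each piece to the sequence of bundles along its path. The image is a subtree $T_S$ of $\mathcal T$. By (2) and the disjointness of the pieces at each level, its cost is at most $L\Lambda C$.

**LEMMA 6.** *The subtree $T_S$ serves at least $2^{-L}K$ features of $S$.*

*Proof.* Let $Y$ be the set of features that reach level $L$ and are not served by the bundles on their own path. It suffices to show that $|Y|<2^{-L}K$. Suppose otherwise. Then $Y$ is nonempty, so $C>0$.

For $f\in Y$, let $\sigma_f$ be the uniform distribution on those members of $\Gamma(f)$ that lie in no bundle on its path. Since $f$ is not served, $\sigma_f\le r\,q_f$ pointwise. For each piece $v$, define
$$\pi_v=\frac1{|X_v|}\sum_{f\in Y\cap X_v}\sigma_f\ \le\ r\,\nu_{X_v}.$$

Draw $f$ uniformly from $Y$, and then draw $p$ from $\sigma_f$. Let $v_0,\dots,v_L$ be the path of $f$. Abbreviate $\pi_\ell=\pi_{v_\ell}(p)$ and $\nu_\ell=\nu_{B_{v_\ell}}(p)$, all of which are positive. Define
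$$\xi_*=\frac{w(p)}{C\pi_0},\qquad \xi_\ell=\frac{\pi_\ell}{\pi_{\ell+1}}\left(\frac{\nu_{\ell+1}}{\nu_\ell}\right)^{\kappa_\ell}\quad(0\le\ell<L),$$
and let $\xi$ be the product of these $L+1$ variables. We bound $\xi$ in two incompatible ways.

*Upper bound.* The law of $p$ is $K\pi_{v_0}/|Y|$, and it is supported on $\Gamma(S)$. Hence $\mathbb E\,\xi_*\le K/|Y|\le2^L$.

Now fix a piece $v'$ at level $\ell+1$, with parent $v$. The features in $Y\cap X_{v'}$ contribute
$$\frac{|X_{v'}|}{|Y|}\sum_{p:\ \pi_{v'}(p)>0}\pi_v(p)\left(\frac{\nu_{B_{v'}}(p)}{\nu_{B_v}(p)}\right)^{\kappa_\ell}\tag{5}$$
to $\mathbb E\,\xi_\ell$. In each term, both values of $\nu$ lie in $[1/(mN),1]$.

Group the terms by $j=\lceil\log(\nu_{B_v}(p)/\nu_{B_{v'}}(p))\rceil$, so that $|j|\le J$. In group $j$, the last factor is at most $2\cdot2^{-j\kappa_\ell}$. The group is contained in $D(B_v,B_{v'},j)$, so by (4) its $\pi_v$-mass is at most $2r(J+1)\Delta2^{j\kappa_\ell}$.

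There are at most $2J+1$ groups, so the sum in (5) is at most $M$. Summing over $v'$ gives $\mathbb E\,\xi_\ell\le MK/|Y|\le2^LM$. Jensen's inequality, applied to each factor separately, yields
$$\mathbb E\log\xi\le\log\big(2^{L(L+1)}M^L\big).\tag{6}$$

*Lower bound.* Since $\kappa_\ell=\ell/L$, the product telescopes to
$$\xi=\frac{\nu_L}{\pi_L}\prod_{\ell=1}^L\left(\frac{w(p)}{C\nu_\ell}\right)^{1/L}.$$
At the last level, $\nu_L/\pi_L=q_f(p)/\sigma_f(p)\ge1/r$. The positive $p$ belongs to none of the bundles $Q_{v_\ell}$, so
$$\frac{w(p)}{C\nu_\ell}>\frac{\Lambda|X_{v_\ell}|}{K}\qquad(1\le\ell\le L).$$
By Lemma 5, every outcome satisfies
$$\xi>\frac{\Lambda}{r\,2^Lm^{\gamma+1/L}}=2^{L(L+1)}M^L.$$
This contradicts (6). $\blacksquare$

### 4.4 The approximation guarantee

*Proof of Theorem 3.* Apply Lemma 6, remove the served features, and repeat on the rest. The hypothesis on $\beta$ persists, and $w(\Gamma(S))$ does not increase. After $O(2^L\log m)$ rounds no feature remains. The union of the subtrees costs $O_L(J\Lambda C)$. Since $\Delta^L=m^{1/L}$, we have $\Lambda=O_L(m^{\gamma+2/L}r^{L+1}J^{2L})$. $\blacksquare$

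*Proof of Theorem 1.* The pair $(S,D)$ returned in Figure 1 is an $r$-solution, by the definition of serving. A negative that satisfies $S$ lacks no served feature, so its group must be met at its own leaf. Hence the cost of $(S,D)$ is at most the cost of the selected subtree.

Conversely, take any pattern $S^*$ and its subtree from Theorem 3, and add the leaves of the negatives in $P^-(S^*)$. The result meets every group and costs
$$O_L\big(m^{\gamma+2/L}r^{L+1}J^{2L+1}\big)\,\mathrm{err}(S^*).$$
The group Steiner algorithm loses a further factor $O_L(J^2)$. $\blacksquare$

*Proof of Corollary 2.* Take $L=\lceil4/\varepsilon\rceil\le5/\varepsilon$ and $r=m^\eta$. Then $\eta\le1/L^2$, so $m^{2/L}r^{L+1}\le m^{4/L}\le m^\varepsilon$. This proves (a).

For (b), first delete all features with $|\Gamma(f)|>r$. The optimum is unchanged, and every $r$-solution is now exact.

For (c), put $d=\lceil\log N\rceil+1$. Each interval is a union of at most $2d$ dyadic intervals, and each positive lies in at most $d$ dyadic intervals. Replace the positives by the $O(N)$ nonempty dyadic intervals, each with the total cost of its members. Let a feature lack the intervals used to write $\Gamma(f)$. The new error function satisfies
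$$\mathrm{err}(S)\le\mathrm{err}'(S)\le d\cdot\mathrm{err}(S).$$
Theorem 1 with $r=2dm^\eta$ gives an exact pattern, at an additional loss of $O_L(d^{L+2})$.

For (d), give each blue element a cost greater than $w(P^+)$ and apply (b). If the output leaves a blue element uncovered, selecting all sets is feasible and cheaper. $\blacksquare$

## 5 CONCLUSIONS

The cost of every pattern is captured, up to a factor of about $m^{1/4}$ and a small tolerance, by a single tree that is computed without reference to the negatives. Under the Dense versus Random conjecture, this determines the approximation exponent of DP in two settings: near-bicliques on arbitrary data, and exact bicliques when each feature is absent from $m^{o(1)}$ positives.

Exact bicliques on unrestricted data remain open. The obstacle is the inequality $\sigma_f\le rq_f$ in Lemma 6. The positives left unpaid for a feature may be a very small part of $\Gamma(f)$, and that part depends on the path. Our candidate sets cannot anticipate it.

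## APPENDIX A

### Hardness of improving the exponent

Minimum $k$-union asks for $k$ out of $m$ given sets with the smallest union. Chlamtáč *et al*. (2017) derive the following hardness statement from their Hypergraph Dense versus Random conjecture. We assume it for randomized algorithms.

**(H)** For every $\delta>0$ there is a constant $r$ such that minimum $k$-union with sets of size $r$ has no polynomial-time $m^{1/4-\delta}$-approximation.

The next reduction follows Chlamtáč *et al*. (2023). We include it to show that it stays within the instances covered by Corollary 2.

**THEOREM 7.** *Assume (H). For every $\delta>0$ there is a constant $r$ such that DP with unit costs and $|\Gamma(f)|\le r$ has no randomized polynomial-time $m^{1/4-\delta}$-approximation. The same holds if $r$-solutions are allowed.*

*Proof.* Take $r$ from (H) for $\delta/2$. On these instances $r$-solutions are exact. Suppose that the stated approximation exists, with its success probability amplified by repetition. Consider a minimum $k$-union instance on $n$ elements with optimum $U$.

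We choose sets in rounds. Suppose that $k'\ge1$ more are needed. At least $k'$ sets of a fixed optimal solution remain unchosen. Color the unchosen sets independently and uniformly with $g=\max\{1,\lfloor k'/(3\ln m)\rfloor\}$ colors. With probability at least $1-m^{-2}$, the remaining optimal sets receive every color.

Make each element a positive and each unchosen set a feature, lacked by exactly the positives that it contains. For each color, add $n+1$ negatives that lack exactly the features of that color. The optimal error is at most $U$.

A pattern that misses a color has error greater than $n$, and can be replaced by the pattern of all features. We may therefore extract from the output one set of each color, with a union of size at most $m^{1/4-\delta}U$.

Since $k'/(6\ln m)\le g\le k'$, the process ends after $O(\log^2m)$ rounds. Its ratio is $O(m^{1/4-\delta}\log^2m)$, contradicting (H). $\blacksquare$

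## APPENDIX B

### Optimality of the tree representation

The exponent $1/4$ in Theorem 3 is optimal without any complexity assumption, even if the bundles may be arbitrary sets.

**THEOREM 8.** *Fix $c,L\ge1$ and let $r\ge2$. For infinitely many $m$ there is an instance with unit costs and $|\Gamma(f)|=2$ for all $f$ with the following property. For every tree of bundles with depth at most $L$ and at most $m^c$ nodes, some nonempty pattern $S$ can be served only at cost $\Omega_{c,L}(m^{1/4}/\log^2m)\,|\Gamma(S)|$.*

*Proof.* Take two classes of $n$ positives. For each of the $m=n^2$ pairs with one member in each class, add a feature lacked by that pair.

Select each positive independently with probability $n^{-1/2}$, obtaining a set $Z$. Let $S$ consist of the features whose pair lies in $Z$. Put $\lambda=(c+6)\log m$. For large $n$, Chernoff's bound and a union bound give a choice of $Z$ such that:

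- each class contains between $\sqrt n/2$ and $2\sqrt n$ members of $Z$;
- every bundle $Q$ in the tree satisfies $|Q\cap Z|\le\lambda\max\{1,|Q|/\sqrt n\}$.

Consider a subtree of cost $\tau$ that serves $S$. Call a bundle large if $|Q|\ge\sqrt n$. The large bundles of the subtree contain at most $\lambda\tau/\sqrt n$ members of $Z$. These members belong to the pairs of at most $2\lambda\tau$ features of $S$.

For every other feature of $S$, both members of its pair lie in small bundles on one root path. Charge the feature to the deeper of these two nodes, which may coincide. A node receives at most $L\lambda^2$ charges, and at most $\tau$ nodes carry a nonempty bundle. Thus
$$n/4\le|S|\le(2\lambda+L\lambda^2)\tau.$$
Since $|\Gamma(S)|\le4\sqrt n$ and $\sqrt n=m^{1/4}$, the theorem follows. $\blacksquare$
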